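# Regret Matching by Better Replies

Claude

*Autonomous unpublished manuscript*

**Abstract** We study players who change their action only if the change would have raised their payoff in the previous period. Their play is trapped in a set of action profiles that is closed under better replies. We prove that, in every finite game, every such set supports a correlated equilibrium. This equilibrium can be taken to be a limit of independent mixed strategies conditioned on the set, so the result contains Nash's existence theorem. We then give an uncoupled variant of regret matching that approaches correlated equilibrium by better replies alone. With unbounded memory, play settles in a sink of the better-reply graph, and its empirical distribution approaches the correlated equilibria supported there. With a memory of $m$ periods, the recurrent classes correspond exactly to the minimal sets closed under same or better replies, and long-run regrets vanish as $m$ grows. The memory and time required are polynomial in the numbers of players and actions.

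**Keywords** Regret matching · Better replies · Sink equilibria · Correlated equilibria · Finite memory

## 1 Introduction

We examine the relation between two accounts of adaptive play. In the first, a player looks at the last period and either repeats her action or moves to one that would have done strictly better. The resulting prediction is a set of action profiles that no such move can leave. In the second, due to Hart and Mas-Colell [10], she responds to regrets accumulated over the whole past, and may well move to an action that is worse against current play. The resulting prediction is the set of correlated equilibria.

The two accounts meet in Saran and Serrano [18]. They show that regret matching with finite memory ends in a set closed under same or better replies (a CUSOBR set), and that its frequencies of play can be far from every correlated equilibrium. This suggests that closure under better replies and correlated equilibrium are rival predictions. We show that they can always be satisfied together, and that one simple rule satisfies both.

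Our first result concerns the game alone: *every set of profiles closed under better replies supports a correlated equilibrium of the whole game*. For product sets this follows from Nash's theorem. But closed sets need not be products, and they may support no Nash equilibrium. We show that an equilibrium is recovered by conditioning independent strategies on the set.

Our second result is that players can learn a correlated equilibrium on such a set without ever making a move that is not a strict better reply. A player draws an aspiration level, uses her regrets to run mentally through actions that would have met it, and adopts the last one before the first failure. She needs to know only her own payoffs. In every finite game, play almost surely settles in a minimal closed set, and its empirical distribution approaches the correlated equilibria supported on that set. The same rule thus gives pure Nash equilibrium in weakly acyclic games and correlated equilibrium in all games.

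Our third result is that finite memory suffices. For a stationary version of the rule with recall $m$, we characterize the recurrent classes in all games. We also bound its regrets by a quantity that tends to zero with $m$ and is polynomial in the total number of actions, rather than in the number of action profiles.

### 1.1 Related Literature

Better-reply processes converge to pure Nash equilibria in weakly acyclic games (Friedman and Mezzetti [8], Young [22], Saran and Serrano [18]), as do the fading-memory dynamics of Marden et al. [13]. These results give no equilibrium conclusion outside that class. For general games, Ritzberger and Weibull [16] study product sets closed under better replies. Goemans et al. [9] introduce sink equilibria for best replies, and Papadimitriou and Piliouras [15] propose the sinks of the better-reply graph as a solution concept. Biggar and Shames [2] relate sinks to equilibria in two-player zero-sum games, where the sink is unique and contains the equilibrium supports. We know of no earlier theorem placing a correlated equilibrium in every sink of every game.

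Procedures leading to correlated equilibrium begin with Foster and Vohra [7] and include those of Hart and Mas-Colell [10] and Cahn [4]. They are not confined to better replies. Under bounded recall, Zapechelnyuk [23] and Schneider and Vodrahalli [20] show that natural rules which weight the remembered periods equally can be exploited by an opponent. Positive results use restarts (Lehrer and Solan [12]; see also [20]) or discount the past (Schlag and Zapechelnyuk [19]). We borrow the latter device.

The two accounts have also been compared by welfare. Best-reply sinks can be very inefficient in games whose equilibria are all nearly efficient [9], while no-regret play inherits the equilibrium guarantees (Blum et al. [3], Roughgarden [17]). The corresponding guarantees for myopic improvement in [1, 17] assume a potential function. Ours does not.

Our proofs use two familiar ideas. One is to take the product of the invariant distributions of the players' deviation matrices, as in Hart and Schmeidler [11] and Nau and McCardle [14]. The other is to compare play with a Markov chain in which regrets are frozen, as in [10]. The new ingredients are the revision rule and the balance identity that it satisfies (Lemma 6.1). For uniform deviation matrices, this identity is closely related to the formula for the divergence of a game's flow in Candogan et al. [5].

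### 1.2 Plan of the Paper

The rule is defined in Sect. 2 and the closed sets in Sect. 3. Section 4 states the results. Section 5 compares the rule with ordinary regret matching. The theorems are proved in Sect. 6.

## 2 Regret Matching by Better Replies

Let $G$ be a game with a finite set of players $N$, finite action sets $A_i$, and payoffs $\pi_i:A\to[0,1]$, where $A=\prod_i A_i$. The normalization affects neither better replies nor correlated equilibria. Put $n=\sum_i|A_i|$, and fix a constant $c\ge 2\max_i|A_i|$. An action $k$ is a *better reply* for player $i$ at $a$ if $\pi_i(k,a_{-i})>\pi_i(a)$.

The *regret vector* $r(a)$ has one coordinate for each player $i$ and each ordered pair $j\ne k$ of her actions:
$$r_{ijk}(a)=\mathbf 1\{a_i=j\}\,[\pi_i(k,a_{-i})-\pi_i(a)].$$
It has at most $n$ nonzero coordinates, all in $[-1,1]$. For a distribution $\mu$ on $A$, let
$$r(\mu)=\sum_a\mu(a)r(a),\qquad \rho(\mu)=\|r(\mu)^+\|.$$
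The norm is Euclidean, and positive parts are taken coordinatewise. Thus $\mu$ is a *correlated equilibrium* if and only if $\rho(\mu)=0$. We write $\mu^t$ for the empirical distribution of the profiles $a^1,\dots,a^t$.

Given a vector $R$ of regrets in $[-1,1]$ and a number $\gamma\in(0,1]$, define a stochastic matrix on $A_i$ by
$$\Lambda_i(j,k)=\frac{R_{ijk}^++\gamma}{c}\quad(k\ne j),\qquad \Lambda_i(j,j)=1-\sum_{k\ne j}\Lambda_i(j,k).\tag{1}$$
Every entry, including the diagonal, is at least $\gamma/c$. Apart from the term $\gamma$, this is the switching matrix of [10]. Our players use it to deliberate.

**Definition 2.1** Player $i$ *revises* at the profile $a$ as follows.

1. She draws an aspiration level $\theta$ uniformly from $[0,1]$. The actions in $H=\{k:\pi_i(k,a_{-i})>\theta\}$ are *satisfactory*.
2. If $a_i\in H$, she keeps $a_i$.
3. Otherwise, she sets $k_0=a_i$ and draws $k_1,k_2,\dots$ from the Markov chain $\Lambda_i$. She stops at the first $l\ge1$ with $k_l\notin H$ and plays $k_{l-1}$.

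Each draw ends the deliberation with probability at least $\gamma/c$, so the expected number of draws is at most $c/\gamma$. The outcome is either $a_i$ or a better reply at $a$. The player keeps $a_i$ with positive probability, and she chooses a given better reply $k$ with probability at least
$$[\pi_i(k,a_{-i})-\pi_i(a)]\,(\gamma/c)^2.\tag{2}$$
To see this, let $\theta$ fall between the two payoffs and let $k_1=k$, $k_2=a_i$. With two actions, the rule is simply to switch from $j$ to $k$ with probability $\Lambda_i(j,k)$ times the positive part of the current gain.

After period $t$, each player independently revises at $a^t$ with probability $\delta_t$, using regrets $R^t$ and the parameter $\gamma_t$. Otherwise she repeats her action. We consider two specifications.

*Unbounded memory.* The process $\mathcal M_\infty$ starts from any $a^1$ and has
$$R^t=r(\mu^t),\qquad \delta_t=t^{-2/3},\qquad \gamma_t=1/\log(t+2).$$
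These are exactly the regrets of [10].

*Finite memory.* For $m\ge1$, let $L=\lfloor m^{1/6}\rfloor$ and $\alpha=L^{-5}$. The process $\mathcal M_m$ starts from any $(a^{1-m},\dots,a^0)$ and has
$$R^t=\alpha\sum_{l=0}^{m-1}(1-\alpha)^l\,r(a^{t-l}),\qquad \delta_t=\gamma_t=1/L.$$
It is a time-homogeneous Markov chain on $A^m$.

Both processes are uncoupled: no player uses another player's payoffs. We have not tried to optimize the exponents.

## 3 Closed Sets, Sinks, and CUSOBR Sets

An *improvement path* is a sequence of profiles in which, at each step, exactly one player moves, and she moves to a better reply.

**Definition 3.1** A nonempty set $S\subseteq A$ is *closed* if no improvement path leaves it. A *sink* is a minimal closed set.

From every profile, some improvement path leads to a sink. Within a sink, every profile can be reached from every other. Distinct sinks are disjoint, and the singleton sinks are the pure Nash equilibria.

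Following [18], let $B_G(a)$ be the set of profiles $b$ such that each $b_i$ either equals $a_i$ or is a better reply at $a$.

**Definition 3.2** A nonempty set $S\subseteq A$ is a *CUSOBR set* if $B_G(a)\subseteq S$ for all $a\in S$.

Every CUSOBR set is closed. So is every set that is closed under weakly better replies. A game is *weakly acyclic under single better replies* if all its sinks are singletons, and *weakly acyclic under better replies* if all its minimal CUSOBR sets are singletons.

**Definition 3.3** A distribution is *independent given $S$* if it is a limit of conditional distributions $x(\cdot\mid S)$, where each $x$ is a product of completely mixed strategies.

Such a distribution is supported on $S$. If $S$ is a product set, it is a product distribution.

## 4 Results

**Theorem 4.1** *For every closed set $S$ of a finite game $G$, there is a correlated equilibrium of $G$ that is independent given $S$. In particular, every sink supports a correlated equilibrium.*

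For $S=A$, this is Nash's existence theorem.

**Corollary 4.2**

(a) *For the finite-memory regret matching process of [18], with any memory length and any admissible switching probabilities, the profiles played in each recurrent class support a correlated equilibrium.*

(b) *If the polytope of correlated equilibria has dimension $d$, then $G$ has at most $d+1$ sinks. If the correlated equilibrium is unique, then the sink is unique and contains its support.*

(c) *If the support of every correlated equilibrium contains a pure Nash equilibrium, then $G$ is weakly acyclic under single better replies.*

For (a), those profiles form a CUSOBR set by [18, Proposition 4.1(b)]. For (b), distributions with disjoint supports are affinely independent. For (c), a sink that contains a pure Nash equilibrium is a singleton. The games with a unique correlated equilibrium form an open set that contains generic two-player zero-sum games (Viossat [21]).

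The next two examples mark the limits of the theorem.

*Example 4.3* Correlation is needed. In the Fashion Game discussed in [18], both players choose from $\mathbb Z/3\mathbb Z$. The row player earns 1 at the profiles $(j,j)$, the column player earns 1 at the profiles $(j,j-1)$, and all other payoffs are 0. These six profiles form a sink. It supports no Nash equilibrium, since any product subset of it fixes one player's action, best replies to pure actions are unique, and there is no pure equilibrium. Uniform independent play conditioned on the sink is a correlated equilibrium.

*Example 4.4* Better replies cannot be replaced by best replies. A seeker and a hider each choose one of $K\ge3$ places, and the seeker earns 1 if they match and 0 otherwise. The seeker may instead stay home and earn $2/K$. The two payoffs always sum to 1.

The set of profiles in which the seeker searches is closed under best replies. In a correlated equilibrium on this set she would earn at most $1/K$, because the hider can always choose the least searched place. She would then prefer to stay home, so there is no such equilibrium. As $K$ is arbitrary, the theorem also fails if players ignore improvements smaller than any fixed fraction of the best one available.

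### 4.1 Unbounded Memory

**Theorem 4.5** *In every finite game and from every initial profile, the following hold almost surely under $\mathcal M_\infty$.*

(a) *From some period on, at most one player moves at a time, and play stays in one sink $S$. Every profile in $S$ is played infinitely often.*

(b) *The empirical distribution $\mu^t$ converges to the set of correlated equilibria of $G$ that are supported on $S$.*

If $G$ is weakly acyclic under single better replies, play therefore stops at a pure Nash equilibrium after finitely many periods. This covers all potential games.

### 4.2 Finite Memory

With $L=\lfloor m^{1/6}\rfloor$ as before, put
$$\varepsilon_m=10\,n\sqrt{\frac{c\log(cL)}{L}}.$$

**Theorem 4.6** *For every finite game and every $m\ge1$, the process $\mathcal M_m$ has the following properties.*

(a) *Its recurrent classes are in one-to-one correspondence with the minimal CUSOBR sets. The profiles played in the class corresponding to $S$ are exactly those in $S$.*

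(b) *From every initial history, $\mathbb E\,\rho(\mu^T)\le\varepsilon_m$ for all $T\ge m$.*

(c) *If play enters the class corresponding to $S$, then $\mu^t$ converges almost surely to a distribution $\mu_{m,S}$ on $S$ with $\rho(\mu_{m,S})\le\varepsilon_m$. Hence, as $m\to\infty$, $\mu_{m,S}$ converges to the set of correlated equilibria supported on $S$.*

The theorem also holds if, for $L\ge|N|$, at most one player is selected to revise in each period, each with probability $1/L$. Sinks then take the place of minimal CUSOBR sets.

Taking $c=2\max_i|A_i|$ in that version, we see that from every profile there is an improvement path, of length polynomial in $n$ and $1/\varepsilon$, whose profiles support a distribution with $\rho\le\varepsilon$. By contrast, every improvement path from a given profile to a sink may be exponentially long, even in congestion games (Fabrikant et al. [6]).

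### 4.3 Welfare

Let $W\ge\sum_i\pi_i$ be a welfare function on $A$, maximized at $a^*$. Following [17], call the game *$(\lambda,\nu)$-smooth*, where $\lambda,\nu\ge0$, if
$$\sum_i\pi_i(a_i^*,a_{-i})\ge\lambda W(a^*)-\nu W(a)\qquad\text{for all }a\in A.$$
Under any distribution $\mu$, the total expected gain from the unilateral deviations to $a_i^*$ is a sum of at most $n$ coordinates of $r(\mu)$. It is therefore at most $\sqrt n\,\rho(\mu)$. Writing $W(\mu)$ for expected welfare, we obtain $(1+\nu)W(\mu)\ge\lambda W(a^*)-\sqrt n\,\rho(\mu)$. Theorems 4.5 and 4.6 now give the following.

**Corollary 4.7** *In every $(\lambda,\nu)$-smooth game, $\liminf_t W(\mu^t)\ge\frac{\lambda}{1+\nu}W(a^*)$ almost surely under $\mathcal M_\infty$. Under $\mathcal M_m$, for all $T\ge m$,*
$$\mathbb E\,W(\mu^T)\ge\frac{\lambda}{1+\nu}W(a^*)-\sqrt n\,\varepsilon_m.$$

For instance, valid utility games are $(1,1)$-smooth [17], so an uncoupled better-reply process secures half of the optimal welfare in all of them. In the same class, a best-reply sink can lose a factor proportional to the number of players [9].

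## 5 Connections with Hart and Mas-Colell's Regret Matching

The proof in [10] treats one player at a time. It shows that her new regrets are, on average, nearly orthogonal to the positive part of her old ones. A variant of that procedure even removes her regrets against arbitrary opponents. No such variant exists for a player confined to better replies.

*Example 5.1* The row player chooses $U$ or $D$, and the column player chooses $X$, $Y$, or $Z$. The row player earns 1 at $(U,X)$ and $(D,Y)$, and 0 elsewhere. Let the column player choose $Z$ in odd periods. The row player then has no better reply and must repeat her action. In even periods, let the column player choose $Y$ against $U$ and $X$ against $D$. The sum of the row player's two regrets tends to $1/2$.

Our argument is instead collective. Freeze the regrets, and let $x$ be the product of the invariant distributions of the matrices $\Lambda_i$. Start play from $x$. The revision rule makes the proportional rate at which probability drains from a profile equal to the players' *total* regret-weighted gain at that profile. Since probability is conserved, this total cannot stay positive on average. That gives Blackwell's approachability condition for the vector of all players' regrets, with no estimate of mixing times.

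The last period determines which moves are allowed, and the earlier periods determine only their probabilities. Even so, the earlier periods cannot be dispensed with.

*Example 5.2* Both players choose 0 or 1. The row player earns 1 when the actions match. The column player earns 1 at $(0,1)$ and $b\in(0,1]$ at $(1,0)$. All other payoffs are 0. The equilibrium conditions read
$$\mu_{01}\le\mu_{00}\le b\,\mu_{10}\le b\,\mu_{11}\le\mu_{01},$$
so the correlated equilibrium has full support and $\mu_{01}/\mu_{10}=b$.

Suppose that players move only to better replies, with probabilities that depend only on the last profile and their own payoff functions. Play either gets stuck or follows the cycle of four profiles. In the second case, the long-run ratio $\mu_{01}/\mu_{10}$ does not depend on $b$, because only the row player moves at these two profiles. Such a rule reaches correlated equilibrium for at most one value of $b$.

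Finally, Saran and Serrano [18] ask whether, in a fixed game, the long-run distribution of their process approaches the correlated equilibria as $m\to\infty$. Their process differs from $\mathcal M_m$, and we do not decide the question for it. Corollary 4.2(a) shows that its recurrent classes always leave room for a correlated equilibrium. Theorem 4.6 shows that the answer is positive for a stationary process with recall $m$ whose possible moves are exactly those of their process with one-period memory.

## 6 Proofs

In the first two lemmas, $R$ and $\gamma$ are fixed. The positive matrix $\Lambda_i$ has a unique invariant distribution $x_i$. It depends continuously on $R$ and satisfies $x_i(k)\ge\gamma/c$ for all $k$. Let $x(a)=\prod_i x_i(a_i)$, and define
$$v_i(a)=\sum_k\Lambda_i(a_i,k)\,[\pi_i(k,a_{-i})-\pi_i(a)],\qquad V(a)=\sum_i v_i(a).$$
By (1), $cV(a)=R^+\cdot r(a)+\gamma\sum_{i,j,k}r_{ijk}(a)$. Hence
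$$R^+\cdot r(a)\le cV(a)+\gamma n.\tag{3}$$
For $j\ne k$, let $q_i(j,k\mid a_{-i})$ be the probability that a revision at $(j,a_{-i})$ ends in $k$. Put
$$\mathrm{out}_i(a)=\sum_{k\ne a_i}q_i(a_i,k\mid a_{-i}),\qquad \mathrm{in}_i(a)=\frac1{x_i(a_i)}\sum_{j\ne a_i}x_i(j)\,q_i(j,a_i\mid a_{-i}).$$

**Lemma 6.1** *For every $i$ and $a$, both $\mathrm{out}_i(a)$ and $\mathrm{in}_i(a)$ lie in $[0,1]$, and*
$$\mathrm{out}_i(a)-\mathrm{in}_i(a)=v_i(a).$$

*Proof* Fix $i$ and $a$, and condition on the aspiration level $\theta$. This determines $H$. Write $\mathrm{out}^\theta$ and $\mathrm{in}^\theta$ for the two quantities computed from the conditional switching probabilities. Every switch goes from $H^c=A_i\setminus H$ to $H$.

If $a_i\notin H$, then $\mathrm{in}^\theta=0$. The player leaves $a_i$ exactly when her first draw is satisfactory, so $\mathrm{out}^\theta=\Lambda_i(a_i,H)$.

If $a_i\in H$, then $\mathrm{out}^\theta=0$, and we claim that $\mathrm{in}^\theta=\Lambda_i(a_i,H^c)$. Both sides vanish if $H^c$ is empty. Otherwise, let $(X_l)_{l\in\mathbb Z}$ be the stationary Markov chain with matrix $\Lambda_i$. By Definition 2.1 and stationarity,
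$$\begin{aligned}
x_i(a_i)\,\mathrm{in}^\theta
&=\sum_{l\ge1}\Pr(X_0\notin H;\ X_1,\dots,X_l\in H;\ X_l=a_i;\ X_{l+1}\notin H)\\
&=\sum_{l\ge1}\Pr(X_{-l}\notin H;\ X_{1-l},\dots,X_0\in H;\ X_0=a_i;\ X_1\notin H)\\
&=\Pr(X_0=a_i,\ X_1\notin H).
\end{aligned}$$
The last equality holds because the chain almost surely visits $H^c$ at some negative time, and $-l$ records the latest such visit. The final probability equals $x_i(a_i)\Lambda_i(a_i,H^c)$, which proves the claim.

In both cases the two quantities lie in $[0,1]$, and
$$\mathrm{out}^\theta-\mathrm{in}^\theta=\sum_k\Lambda_i(a_i,k)\,[\mathbf 1_H(k)-\mathbf 1_H(a_i)].$$
Integrate over $\theta$, using $\int_0^1\mathbf 1_H(k)\,d\theta=\pi_i(k,a_{-i})$. □

*Proof of Theorem 4.1* For any $R$ and $\gamma$, assign the flow $x(a)\,q_i(a_i,k\mid a_{-i})$ to the edge from $a$ to $(k,a_{-i})$. By Lemma 6.1, the net flow out of $a$ is $x(a)V(a)$. Only edges to better replies carry flow, so no flow leaves $S$. Summing over $S$ gives
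$$\sum_{a\in S}x(a)V(a)\le0.\tag{4}$$

Now fix $\gamma$. Given a distribution $\mu$ on $S$, set $R=r(\mu)$, form the corresponding $x$, and map $\mu$ to $x(\cdot\mid S)$. This is a continuous map of the simplex over $S$ into itself. By Brouwer's theorem, it has a fixed point $\mu_\gamma$. Averaging (3) with respect to $\mu_\gamma$ and using (4), we get
$$\rho(\mu_\gamma)^2=r(\mu_\gamma)^+\cdot r(\mu_\gamma)\le\gamma n.$$
Any accumulation point of $\mu_\gamma$ as $\gamma\to0$ is therefore a correlated equilibrium. It is independent given $S$ by construction. □

The *frozen chain* is the Markov chain $b^0,b^1,\dots$ on $A$ in which each player independently revises with probability $\delta$, always using the same $R$ and $\gamma$.

**Lemma 6.2** *Let $0<\delta\le1/n$. For every initial profile $b^0$ and every integer $B\ge1$,*
$$\mathbb E\sum_{s=1}^BV(b^s)\le\frac{n\log(c/\gamma)}{\delta}+2\delta n^2B.$$

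*Proof* Let $P$ be the transition matrix. Fix $b\in A$, and split the sum $\sum_a x(a)P(a,b)$ according to the set $I$ of players for whom $a_i\ne b_i$.

The term with $I=\emptyset$ is
$$x(b)\prod_i\bigl(1-\delta\,\mathrm{out}_i(b)\bigr)\le x(b)\Bigl(1-\delta\sum_i\mathrm{out}_i(b)+\tfrac12\delta^2n^2\Bigr).$$
The terms with $I=\{i\}$ sum to at most $x(b)\,\delta\,\mathrm{in}_i(b)$.

For the remaining terms, the bound $\mathrm{in}_i\le1$ gives $x_i(a_i)\,q_i(a_i,b_i\mid a_{-i})\le x_i(b_i)$ for every $i\in I$ and every $a_{-i}$. Thus $x(a)P(a,b)\le\delta^{|I|}x(b)$. The terms with $|I|\ge2$ therefore sum to at most
$$x(b)\sum_{|I|\ge2}\ \prod_{i\in I}\delta|A_i|\le x(b)\sum_{l\ge2}\frac{(\delta n)^l}{l!}\le x(b)\,\delta^2n^2.$$
Adding these bounds and applying Lemma 6.1,
$$\sum_a x(a)P(a,b)\le x(b)\bigl(1-\delta V(b)+2\delta^2n^2\bigr)\le x(b)\,e^{-\delta V(b)+2\delta^2n^2}.$$

The nonnegative matrix $M(a,b)=P(a,b)e^{\delta V(b)}$ thus satisfies $xM\le e^{2\delta^2n^2}x$ coordinatewise. Iterating,
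$$x(b^0)\ \mathbb E\exp\Bigl(\delta\sum_{s=1}^BV(b^s)\Bigr)=x(b^0)\,(M^B\mathbf 1)(b^0)\le xM^B\mathbf 1\le e^{2\delta^2n^2B}.$$
Apply Jensen's inequality and the bound $x(b^0)\ge(\gamma/c)^n$. □

We now return to the actual processes. Let $\mathcal F_t$ be the history through period $t$, and put
$$Z_t=(R^t)^+\cdot r(a^{t+1}),\qquad \Phi_t=\|(R^t)^+\|^2.$$
In both processes $\|R^t\|_\infty\le1$ and $\|R^t\|\le\sqrt n$. Hence $|Z_t|\le n$ and $\Phi_t\le n$.

**Lemma 6.3** *Fix $t$ and $B$, write $\delta=\delta_t$ and $\gamma=\gamma_t$, and assume $\delta\le1/n$. Suppose that, on every history and for $t\le s<t+B$, each of $\|R^s-R^t\|_\infty$, $|\gamma_s-\gamma|$ and $|\delta_s/\delta-1|$ is at most $\eta$. Then*
$$\frac1B\,\mathbb E\Bigl[\sum_{s=t}^{t+B-1}Z_s\Bigm|\mathcal F_t\Bigr]\le\frac{cn\log(c/\gamma)}{\delta B}+2c\delta n^2+\gamma n+\eta n+\frac{4cn^2B\delta\eta}{\gamma}.\tag{5}$$

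*Proof* Condition on $\mathcal F_t$. Start the frozen chain with parameters $R^t,\gamma,\delta$ at $b^0=a^t$. By (3) and Lemma 6.2, the expected average of $(R^t)^+\cdot r(b^l)$ over $l=1,\dots,B$ is at most the sum of the first three terms in (5).

Couple this chain with actual play, as follows, for as long as their profiles agree. A player's two revision opportunities can be made to disagree with probability at most $\delta\eta$. If she revises in both processes, give her the same aspiration level in both. Corresponding rows of her two matrices (1) are at total variation distance at most $2\eta|A_i|/c\le\eta$. Successive draws can therefore be coupled so that each disagrees with conditional probability at most $\eta$. The frozen deliberation takes at most $c/\gamma$ draws on average, so the two outcomes differ with probability at most $c\eta/\gamma$.

The probability of a discrepancy is thus at most $\delta\eta+\delta c\eta/\gamma\le2c\delta\eta/\gamma$ per player and period. The probability that $b^l\ne a^{t+l}$ for some $l\le B$ is then at most $2cnB\delta\eta/\gamma$. Since $|(R^t)^+\cdot r(a)|\le n$ for all $a$, replacing $b^l$ by $a^{t+l}$ adds at most the last term in (5). Replacing $(R^t)^+$ by $(R^s)^+$ adds at most $\eta n$. □

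*Proof of Theorem 4.5* (a) Since $\sum_t\delta_t^2<\infty$, almost surely there are only finitely many periods in which two or more players revise.

For each profile, fix an improvement path that starts there, enters a sink, and passes through all profiles of that sink. Let $\ell\ge1$ bound the lengths of these paths. Divide time into consecutive stages, where a stage that begins after period $t$ consists of $\ell$ intervals of $\lceil t^{2/3}\rceil$ periods each. Call the stage *successful* if, apart from repetitions, play in it follows the path fixed for $a^t$.

For large $t$, we have $\delta_t/2\le\delta_s\le\delta_t$ throughout the stage. In any one interval, the probability that nobody revises is then bounded below by a positive constant. So is the probability that a specified player revises once and no other revision occurs. By (2), the conditional probability of success is at least $\kappa(\log t)^{-2\ell}$, where $\kappa>0$ does not depend on $t$ or on the history.

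The $l$th stage begins at a time of order $l^3$, so these lower bounds have an infinite sum. By the conditional Borel–Cantelli lemma, almost surely infinitely many stages are successful. A success after the last simultaneous revision brings play into a sink $S$, which it cannot leave. Each later success visits all of $S$.

(b) Divide time into blocks by setting $t_1=1$, $B_l=\lceil t_l^{3/4}\rceil$ and $t_{l+1}=t_l+B_l$. For large $l$, Lemma 6.3 applies with $t=t_l$, $B=B_l$ and $\eta=2B/t$. As $t\to\infty$, the numbers $\delta_t$, $\gamma_t$ and $\eta$ tend to zero. Moreover,
$$\frac{\log(c/\gamma_t)}{\delta_tB}=O(t^{-1/12}\log\log t),\qquad \frac{B\delta_t\eta}{\gamma_t}=O(t^{-1/6}\log t).$$
Hence the right side of (5) tends to zero.

Let $Y_l$ be the sum of $Z_s$ over the $l$th block. Then $|Y_l|\le nB_l$. Also $\sum_l(B_l/t_{l+1})^2<\infty$, because $t_l$ is of order $l^4$. The strong law for martingale differences gives
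$$\frac1{t_{l+1}}\sum_{h\le l}\bigl(Y_h-\mathbb E[Y_h\mid\mathcal F_{t_h}]\bigr)\to0\quad\text{almost surely}.$$
An incomplete block is negligible since $B_l/t_l\to0$. Therefore
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}Z_t\le0\quad\text{almost surely}.\tag{6}$$

For any vectors $u$ and $w$,
$$\|(u+w)^+\|\le\|u^++w\|.\tag{7}$$
Applied to $(t+1)R^{t+1}=tR^t+r(a^{t+1})$, this gives $(t+1)^2\Phi_{t+1}\le t^2\Phi_t+2tZ_t+n$. Dividing by $t$ and using $(t+1)^2/t\ge t+1$, we obtain
$$(t+1)\Phi_{t+1}\le t\Phi_t+2Z_t+n/t.$$
Summing and using (6) shows that $\rho(\mu^T)^2=\Phi_T\to0$ almost surely. By (a), $\mu^T(S)\to1$. Every accumulation point of $\mu^T$ is thus a correlated equilibrium supported on $S$, and (b) follows by compactness. □

*Proof of Theorem 4.6* (a) From a state whose last profile is $a$, the profiles that can be played next are exactly those in $B_G(a)$. For a minimal CUSOBR set $S$, let $\mathcal H_S$ be the set of states $(b^1,\dots,b^m)\in S^m$ with $b^{l+1}\in B_G(b^l)$ for all $l<m$.

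The process cannot leave $\mathcal H_S$. By minimality, every profile of $S$ can be reached from every other by steps of $B_G$. Hence every state of $\mathcal H_S$ can be reached from every state whose last profile lies in $S$, and $\mathcal H_S$ is a recurrent class. It contains $(a,\dots,a)$ for each $a\in S$. From any profile, steps of $B_G$ lead to some minimal CUSOBR set, so there are no other recurrent classes.

(b) The claim is trivial if $n=1$. If $L<n$, it follows from $\rho\le\sqrt n\le\varepsilon_m$. Assume therefore that $L\ge n\ge2$. The regrets satisfy
$$R^{t+1}=(1-\alpha)R^t+\alpha g^{t+1},\qquad g^{t+1}=r(a^{t+1})-(1-\alpha)^m r(a^{t+1-m}),\tag{8}$$
where $(1-\alpha)^m\le e^{-L}\le1/L$. In particular, $\|R^{t+1}-R^t\|_\infty\le3\alpha$. Lemma 6.3 applies with $B=L^2$ and $\eta=3L^{-3}$, and the right side of (5) is at most
$$\Delta=\frac{19\,cn^2\log(cL)}{L}.$$
Split the periods $0,\dots,T-1$ into blocks of length $L^2$ and a remainder. Since $T\ge L^6$,
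$$\frac1T\,\mathbb E\sum_{t=0}^{T-1}(R^t)^+\cdot g^{t+1}\le\Delta+\frac{nL^2}{T}+\frac nL\le\Delta+\frac{2n}L.$$
By (7) and (8),
$$\Phi_{t+1}\le(1-\alpha)\Phi_t+2\alpha(1-\alpha)\,(R^t)^+\cdot g^{t+1}+4n\alpha^2.$$
Sum over $t$, take expectations, and divide by $\alpha T\ge L$. This yields
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\Phi_t\le\frac nL+2\Delta+\frac{4n}L+4n\alpha\le\frac{49\,cn^2\log(cL)}{L}.\tag{9}$$

Summing (8) gives
$$\frac1T\sum_{t=0}^{T-1}g^{t+1}=\frac1T\sum_{t=0}^{T-1}R^t+\frac{R^T-R^0}{\alpha T}.$$
The left side is within $\sqrt n/L$ of $r(\mu^T)$, and the last term has norm at most $2\sqrt n/L$. The function $u\mapsto\|u^+\|$ is convex and 1-Lipschitz, so
$$\rho(\mu^T)\le\frac1T\sum_{t=0}^{T-1}\sqrt{\Phi_t}+\frac{3\sqrt n}L.$$
By (9) and Jensen's inequality,
$$\mathbb E\,\rho(\mu^T)\le7n\sqrt{\frac{c\log(cL)}L}+\frac{3\sqrt n}L\le\varepsilon_m.$$

(c) Let $\mu_{m,S}$ be the distribution of the last profile under the invariant measure of $\mathcal H_S$. By the ergodic theorem for finite Markov chains, $\mu^t\to\mu_{m,S}$ almost surely on the event that the process enters $\mathcal H_S$. Starting in $\mathcal H_S$ and letting $T\to\infty$ in (b), we get $\rho(\mu_{m,S})\le\varepsilon_m$ by bounded convergence. The last assertion follows from $\varepsilon_m\to0$, the continuity of $\rho$, and compactness.

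Finally, consider the version in which at most one player revises per period. In Lemma 6.2, the term with $I=\emptyset$ becomes $x(b)(1-\delta\sum_i\mathrm{out}_i(b))$, the bound for $|I|=1$ is unchanged, and the other terms vanish. In Lemma 6.3, the coupling selects the same player in both processes. Both lemmas therefore remain valid. The argument above then applies with improvement steps in place of steps of $B_G$. □

## References

1. Awerbuch B, Azar Y, Epstein A, Mirrokni VS, Skopalik A (2008) Fast convergence to nearly optimal solutions in potential games. In: Proceedings of the 9th ACM conference on electronic commerce
2. Biggar O, Shames I (2024) The attractor of the replicator dynamic in zero-sum games. In: Proceedings of the 35th international conference on algorithmic learning theory
3. Blum A, Hajiaghayi M, Ligett K, Roth A (2008) Regret minimization and the price of total anarchy. In: Proceedings of the 40th ACM symposium on theory of computing
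4. Cahn A (2004) General procedures leading to correlated equilibria. Int J Game Theory 33:21–40
5. Candogan O, Menache I, Ozdaglar A, Parrilo PA (2011) Flows and decompositions of games: harmonic and potential games. Math Oper Res 36:474–503
6. Fabrikant A, Papadimitriou C, Talwar K (2004) The complexity of pure Nash equilibria. In: Proceedings of the 36th ACM symposium on theory of computing
7. Foster DP, Vohra RV (1997) Calibrated learning and correlated equilibrium. Games Econ Behav 21:40–55
8. Friedman JW, Mezzetti C (2001) Learning in games by random sampling. J Econ Theory 98:55–84
9. Goemans M, Mirrokni V, Vetta A (2005) Sink equilibria and convergence. In: Proceedings of the 46th IEEE symposium on foundations of computer science
10. Hart S, Mas-Colell A (2000) A simple adaptive procedure leading to correlated equilibrium. Econometrica 68:1127–1150
11. Hart S, Schmeidler D (1989) Existence of correlated equilibria. Math Oper Res 14:18–25
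12. Lehrer E, Solan E (2009) Approachability with bounded memory. Games Econ Behav 66:995–1004
13. Marden JR, Arslan G, Shamma JS (2007) Regret based dynamics: convergence in weakly acyclic games. In: Proceedings of the 6th international joint conference on autonomous agents and multiagent systems
14. Nau RF, McCardle KF (1990) Coherent behavior in noncooperative games. J Econ Theory 50:424–444
15. Papadimitriou C, Piliouras G (2019) Game dynamics as the meaning of a game. ACM SIGecom Exch 16(2):53–63
16. Ritzberger K, Weibull JW (1995) Evolutionary selection in normal-form games. Econometrica 63:1371–1399
17. Roughgarden T (2015) Intrinsic robustness of the price of anarchy. J ACM 62(5), Article 32
18. Saran R, Serrano R (2012) Regret matching with finite memory. Dyn Games Appl 2:160–175
19. Schlag KH, Zapechelnyuk A (2009) Decision making in uncertain and changing environments. Working Paper 1160, Universitat Pompeu Fabra
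20. Schneider J, Vodrahalli K (2024) Online learning with bounded recall. In: Proceedings of the 41st international conference on machine learning. arXiv:2205.14519
21. Viossat Y (2008) Is having a unique equilibrium robust? J Math Econ 44:1152–1160
22. Young HP (2004) Strategic learning and its limits. Oxford University Press, Oxford
23. Zapechelnyuk A (2008) Better-reply dynamics with bounded recall. Math Oper Res 33:869–879
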